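\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\Hf}{\mathcal H}
\renewcommand{\S}{\mathcal S}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\del}{\mathrm{del}}
\newcommand{\Sub}{\operatorname{Sub}}
\newcommand{\Par}{\operatorname{Par}}
\newcommand{\eps}{\varepsilon}

\title{Perfect Homopolymer-Free DNA Codes and the Minimum Synthesis Time for Correcting One Deletion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
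The largest binary single-deletion correcting code is known
asymptotically. Over any larger fixed alphabet, the best
constructions and upper bounds differ by a constant factor, and this
gap carries over to the bounds on DNA synthesis time. We close the
corresponding gap for homopolymer-free DNA, that is, for quaternary
sequences without equal adjacent symbols. For every $n$, we partition
the $4\cdot3^{n-1}$ such sequences into $2n+2$ explicit
single-deletion correcting codes, and no smaller number of codes
suffices. Each code is perfect, in the sense that every
homopolymer-free sequence of length $n-1$ is a subsequence of exactly
one codeword. Their average size $V_n=4\cdot3^{n-1}/(2n+2)$ is
asymptotically twice what Tenengolts' construction guarantees, and we
prove that it equals the maximum size of a homopolymer-free
single-deletion correcting code up to an exponentially small relative
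error. A variant is asymptotically optimal when the GC-weight is
prescribed and equals $n/2+o(n)$. We then determine the minimum
synthesis time of homopolymer-free single-deletion correcting codes,
over all reference sequences, up to a bounded number of cycles. This
holds uniformly for all sizes between $3^{Rn}$ and
$(1-e^{-\eta n})V_n$, where $R\in(0,1)$ is fixed and $\eta>0$ depends
on $R$. The problem without the homopolymer constraint remains open.
\end{abstract}

\section{Introduction}
Writing is the expensive step of DNA storage. A synthesizer runs
through a reference sequence, one nucleotide per cycle, and it can
produce exactly the subsequences of that reference. A code for DNA
storage should therefore fit inside a short reference
\cite{Lenz2020}. It should also correct deletions, and it is usually
required to avoid homopolymers and to have GC-content near one half.
The strictest homopolymer constraint forbids equal adjacent
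nucleotides. It was used in the storage experiment of Goldman et al.\
\cite{Goldman2013}, and synthesis costs under homopolymer constraints
were studied in \cite{Makarychev2022,Elishco2023}.

Chrisnata et al.\ \cite{Chrisnata2023} constructed single-deletion
correcting codes with bounded synthesis time. Li, Yu, and Ge
\cite{LiYuGe2026} asked for the minimum time needed by such a code of
prescribed size. They found it up to $O(1)$ cycles when the rate is
fixed and below one. Near rate one their upper and lower bounds
separate. For $q\geq3$ and size $\lfloor q^n/(nq^c)\rfloor$, the gap
has order $\sqrt n$ if $c>1$ and order $n$ if $c=1$, and the
existence of a code is left undecided for $\log_q(q-1)\leq c<1$.

These gaps come from an older problem. Levenshtein showed that binary
Varshamov--Tenengolts (VT) codes are asymptotically optimal
\cite{Levenshtein1966} and perfect \cite{Levenshtein1992}, and Chee,
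Vu, and Vu \cite{CheeVuVu} recently proved that they are optimal up
to an exponentially small relative error. For fixed $q\geq3$, the
codes of Tenengolts \cite{Tenengolts1984} and the differential VT
codes \cite{NguyenDVT2024} guarantee size $q^n/(qn)$, whereas the
upper bound is asymptotic to $q^n/((q-1)n)$ \cite{Kulkarni2013}.
Nonbinary perfect codes are known for permutations
\cite{Levenshtein1992} and for short lengths; see, e.g.,
\cite{CheeGeLing2010}.

Single-deletion correcting codes with biochemical constraints were
constructed in \cite{Cai2021,Nguyen2021,LiuXingZhang2023}, among
other works. The gap is wider in this setting. There are
$N_n=4\cdot3^{n-1}$ homopolymer-free DNA sequences of length $n$.
Averaging over the Tenengolts or differential VT codes guarantees a
code of size $N_n/(4n)$, while a packing argument allows about
$N_n/(2n)$.

We show that the larger value is the true one, and we use this to
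solve the homopolymer-free version of the synthesis problem. Write
$V_n=N_n/(2n+2)$. All codes in the following list are quaternary and
homopolymer-free.

\begin{enumerate}
\item[(i)]
For every $n$, the homopolymer-free sequences split into $2n+2$
perfect single-deletion correcting codes with linear-time decoders.
No single-deletion correcting code has more than
$(1+(2n+1)(13/15)^n)V_n$ codewords. The optimum is thus known up to
an exponentially small relative error, as in the binary case.

\item[(ii)]
For each GC-weight $w\in\{1,\ldots,n-1\}$, we determine the least
number of single-deletion correcting codes into which the sequences
of that weight can be partitioned. For $w=n/2+o(n)$, the largest code
contains a fraction $(1+o(1))/n$ of these sequences.

\item[(iii)]
Synthesizing $M$ codewords that correct a deletion takes as long as
synthesizing $(2n+2)M$ unprotected homopolymer-free sequences, up to
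$O(1)$ cycles. This holds over arbitrary references and uniformly for
$3^{Rn}\leq M\leq(1-e^{-\eta n})V_n$, with $R\in(0,1)$ fixed and
$\eta=\eta(R)>0$. It gives matching bounds in the analogues of all
three regimes of \cite{LiYuGe2026}. Moreover, for fixed $c$ and large
$n$, a code of size $\lfloor N_n/(n2^c)\rfloor$ exists if and only if
$c>1$.
\end{enumerate}

The construction is short. We apply a binary VT checksum to the
GC-indicator of a sequence. On each run of the indicator, a
homopolymer-free sequence alternates between two nucleotides, so the
run carries one bit however long it is. A single parity check on
these bits completes the code. Splitting a DNA sequence into two
binary sequences is standard \cite{Cai2021}. The closest construction
that we know is the deletion-covering code of Lenz et al.\
\cite{Lenz2021}, which combines a VT checksum on one binary sequence
with the sum of the other. That sum does not distinguish the
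alternating blocks $ab$ and $ba$, so those codes do not correct a
deletion in general. For the upper bound on code size we adapt the
history polynomials of \cite{CheeVuVu}. We add a two-sided estimate
for them, which extends the bound to arbitrary references.

Our argument needs both the four-letter alphabet and the absence of
repeated symbols. It does not settle the questions of
\cite{LiYuGe2026} for unconstrained sequences, nor the case of longer
permitted runs.

Section \ref{sec:pre} fixes the model and collects known tools.
Section \ref{sec:main} states the results, Section \ref{sec:proof}
proves them, and Section \ref{sec:con} lists what remains open.

\section{Preliminaries}
\label{sec:pre}

\subsection{Notations}
We identify $\mathtt A,\mathtt T,\mathtt C,\mathtt G$ with the
elements $0,1,2,3$ of $\Sigma_4$, and write $[i,j]=\{i,\ldots,j\}$
and $[j]=[1,j]$. Let
\begin{align*}
\Hf_n\triangleq\{\bm x\in\Sigma_4^n:x_i\neq x_{i+1}
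\text{ for all }i\in[n-1]\}
\end{align*}
be the set of \emph{homopolymer-free} sequences, and let
$N_n\triangleq|\Hf_n|$. Thus $N_0=1$ and $N_n=4\cdot3^{n-1}$ for
$n\geq1$. Throughout, $V_n\triangleq N_n/(2n+2)$.

The \emph{GC-indicator} of $\bm x$ is the binary sequence $u(\bm x)$
with $u(\bm x)_i=\lfloor x_i/2\rfloor$. Its Hamming weight is the
\emph{GC-weight} of $\bm x$, and $\Hf_{n,w}$ consists of the members
of $\Hf_n$ with GC-weight $w$. A sequence of length $n$ is
\emph{$\eps$-balanced} if its GC-weight is within $\eps n$ of $n/2$.

Let $\D(\bm x)$ be the set of sequences that result from deleting one
symbol of $\bm x$. A code is \emph{single-deletion correcting} if the
sets $\D(\bm x)$ of its codewords are pairwise disjoint. This
condition concerns all outputs, including those with a repeated
symbol. For $\bm x\in\Hf_n$, put
\begin{align*}
\D^*(\bm x)\triangleq\D(\bm x)\cap\Hf_{n-1},\qquad
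d(\bm x)\triangleq|\D^*(\bm x)|.
\end{align*}
Finally, $\Sub_n(\S)$ is the set of length-$n$ subsequences of a
reference $\S\in\Sigma_4^*$, and $\A_T$ is the length-$T$ prefix of
the alternating sequence $\A=01230123\cdots$.

\subsection{Problem Formulation}

\begin{definition}
Let $A(n)$ and $A(n,w)$ be the largest sizes of single-deletion
correcting codes contained in $\Hf_n$ and $\Hf_{n,w}$, respectively.
A single-deletion correcting code $\C\subseteq\Hf_n$ is
\emph{perfect} if the sets $\D^*(\bm x)$, $\bm x\in\C$, cover
$\Hf_{n-1}$.
\end{definition}

\begin{definition}
Let $\tau(n,M)$ be the least length of a reference $\S\in\Sigma_4^*$
with $|\Sub_n(\S)\cap\Hf_n|\geq M$. Let $\tau^{\del}(n,M)$ be the
least length of a reference for which $\Sub_n(\S)\cap\Hf_n$ contains
a single-deletion correcting code of size $M$. Either value is
$+\infty$ when there is no such reference.
\end{definition}

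\subsection{Tools and Basic Results}

\subsubsection{Binary Codes}
Deletions from different runs of a sequence give different results.
A binary sequence with $k$ zeros has exactly $k+1$ supersequences
obtained by inserting a one, and the same holds with the symbols
exchanged. We use two further facts.

\begin{lemma}\label{lem:vt}
The following results hold.
\begin{enumerate}
\item[(i)] \cite{Levenshtein1966}
A binary sequence of length $n-1$ has $n+1$ binary supersequences
$\bm v$ of length $n$, and their checksums $\sum_i iv_i$ are distinct
modulo $n+1$.
\item[(ii)] \cite{Cullina2012}
Let $w\in[n-1]$ and $m_w\triangleq\max(w,n-w)+1$. For every $a$, the
sequences $\bm v\in\{0,1\}^n$ of weight $w$ with
$\sum_i iv_i\equiv a\pmod{m_w}$ form a single-deletion correcting
code.
\end{enumerate}
\end{lemma}

\subsubsection{Homopolymer-Free Sequences}
Let $n\geq2$ and $\bm x\in\Hf_n$. Deleting $x_i$ leaves a
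homopolymer-free sequence exactly when $i\in\{1,n\}$ or
$x_{i-1}\neq x_{i+1}$. Given $x_1,\ldots,x_i$ with $i\geq2$, two of
the three choices of $x_{i+1}$ differ from $x_{i-1}$. Hence, for
$\bm X$ uniform on $\Hf_n$,
\begin{align}
d(\bm X)-2\ \text{ is binomial with parameters } n-2\text{ and }2/3.
\label{eq:bin}
\end{align}

Let $Z_n\triangleq U_1+\cdots+U_n$, where the summands are
independent, $U_1$ is uniform on $[4]$, and the others are uniform on
$[3]$. Put $F_n(T)\triangleq\Prob\{Z_n\leq T\}$. The next lemma is a
domination argument of the kind used in
\cite{Makarychev2022,Elishco2023}.

\begin{lemma}\label{lem:ref}
For $n\geq1$ and every $\S\in\Sigma_4^T$, we have
$|\Sub_n(\S)\cap\Hf_n|\leq N_nF_n(T)$, with equality for $\S=\A_T$.
Consequently, $\tau(n,M)=\min\{T:N_nF_n(T)\geq M\}$ for
$1\leq M\leq N_n$.
\end{lemma}

\begin{proof}
Extend $\S$ to an infinite sequence containing every symbol
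infinitely often, using $\A$ if $\S=\A_T$. Embed $\bm x\in\Hf_n$
greedily. Once $x_{i-1}$ is placed, rank the three symbols other than
$x_{i-1}$ by their next occurrences, and let $\rho_i$ be the rank of
$x_i$. For $i=1$, rank all four symbols. The map
$\bm x\mapsto(\rho_1,\ldots,\rho_n)$ is a bijection onto
$[4]\times[3]^{n-1}$. Placing $x_i$ takes at least $\rho_i$ cycles,
and exactly $\rho_i$ cycles in $\A$. So $\bm x\in\Sub_n(\S)$ implies
$\sum_i\rho_i\leq T$, and the converse holds for $\A_T$.
\end{proof}

\subsubsection{Quantile Estimates}
Let $Z_n'$ be a sum of $n$ independent uniform variables on $[3]$,
and let $Q_n(K)\triangleq\min\{T:3^n\Prob\{Z_n'\leq T\}\geq K\}$. For
$\gamma\in(1,2)$, define
\begin{align*}
I(\gamma)\triangleq\sup_{\theta\in\mathbb R}
\Bigl\{\theta\gamma-\ln\frac{e^\theta+e^{2\theta}+e^{3\theta}}3\Bigr\}.
\end{align*}
This function decreases strictly from $\ln3$ to $0$, and
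$I'(\gamma)\to0$ as $\gamma\to2$. Let $\Phi$ be the standard normal
distribution function. The following is the case $q=3$ of
\cite[Lemmas 27, 29, and 32]{LiYuGe2026}. We need it only for
Corollary \ref{cor:exp}.

\begin{lemma}\label{lem:quant}
Let $K_n$ be positive integers, and let $n\to\infty$.
\begin{enumerate}
\item[(i)]
If $K_n=B3^{Rn}n^a(1+o(1))$ with fixed $B>0$, $R\in(0,1)$, and
$a\in\mathbb R$, then
$Q_n(K_n)=\gamma n+(a+\frac12)\ln n/|I'(\gamma)|+O(1)$, where
$I(\gamma)=(1-R)\ln3$.
\item[(ii)]
If $K_n/3^n=ae^{-\sigma_n}(1+o(1))$ with fixed $a>0$,
$\sigma_n\to\infty$, and $\sigma_n=o(n)$, then
$Q_n(K_n)=\gamma_nn+(\frac12\ln(4\pi\sigma_n)+\ln a+o(1))/|I'(\gamma_n)|$,
where $I(\gamma_n)=\sigma_n/n$.
\item[(iii)]
If $K_n/3^n=\beta+O(n^{-1/2})$ with fixed $\beta\in(0,1)$, then
$Q_n(K_n)=2n+\Phi^{-1}(\beta)\sqrt{2n/3}+O(1)$.
\end{enumerate}
\end{lemma}

\section{Main Results}
\label{sec:main}

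\subsection{Perfect Codes}
A \emph{block} of $\bm x\in\Hf_n$ is a maximal interval of positions
on which $u(\bm x)$ is constant. Define
\begin{align*}
\Par(\bm x)\triangleq
\sum_{i:\ \text{a block starts at }i}x_i\ \bmod 2.
\end{align*}
For $a\in[0,n]$ and $b\in\{0,1\}$, let
\begin{align*}
\C_{a,b}(n)\triangleq\Bigl\{\bm x\in\Hf_n:
\sum_{i=1}^n i\,u(\bm x)_i\equiv a\pmod{n+1},\quad
\Par(\bm x)=b\Bigr\}.
\end{align*}

\begin{theorem}\label{the:perfect}
For every $n\geq1$, the following results hold.
\begin{enumerate}
\item[(i)]
Each $\C_{a,b}(n)$ is a perfect single-deletion correcting code and
can be decoded in linear time. These $2n+2$ codes partition $\Hf_n$,
and $\Hf_n$ has no partition into fewer single-deletion correcting
codes.
\item[(ii)]
The maximum code size satisfies
\begin{align*}
\frac{4\cdot3^{n-1}}{2n+2}\leq A(n)\leq
\frac{4\cdot3^{n-1}}{2n+2}
\left(1+(2n+1)\Bigl(\frac{13}{15}\Bigr)^n\right).
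\end{align*}
\end{enumerate}
\end{theorem}

For example, $\C_{0,0}(3)=\{010,202,213,303,312\}$. Its sets
$\D^*(\bm x)$ are $\{01,10\}$, $\{02,20\}$, $\{13,21,23\}$,
$\{03,30\}$, and $\{12,31,32\}$, which partition $\Hf_2$.

\subsection{Codes with Prescribed GC-Weight}

\begin{theorem}\label{the:gc}
For $n\geq2$ and $w\in[n-1]$, the least number of single-deletion
correcting codes that partition $\Hf_{n,w}$ is $2\max(w,n-w)+2$. If
$w=n/2+o(n)$, then, as $n\to\infty$,
\begin{align*}
A(n,w)=(1+o(1))\frac{|\Hf_{n,w}|}{n}.
\end{align*}
\end{theorem}

\subsection{Minimum Synthesis Time}
Lemma \ref{lem:ref} gives $\tau(n,M)$ exactly. The next theorem
reduces $\tau^{\del}$ to this quantity.

\begin{theorem}\label{the:time}
For all $n\geq1$ and all integers $1\leq M\leq V_n$, we have
$\tau^{\del}(n,M)\leq\tau(n,(2n+2)M)$. Moreover, the following
results hold.
\begin{enumerate}
\item[(i)]
For every $R\in(0,1)$ there are $\eta,C>0$ such that, for all
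sufficiently large $n$ and all integers
$3^{Rn}\leq M\leq(1-e^{-\eta n})V_n$,
\begin{align*}
\tau^{\del}(n,M)\geq\tau\bigl(n,(2n+2)M\bigr)-C.
\end{align*}
\item[(ii)]
For every $\eps>0$ there is $\eta>0$ with the following property. For
all sufficiently large $n$ and all integers
$1\leq M\leq(1-e^{-\eta n})V_n$, some $\C_{a,b}(n)$ contains $M$
$\eps$-balanced codewords that $\A$ synthesizes within
$\tau(n,(2n+2)M)+1$ cycles.
\end{enumerate}
\end{theorem}

The first three parts of the following corollary correspond to the
three regimes of \cite{LiYuGe2026}. The fourth shows that the linear
term exceeds $2n$ for codes exponentially close to the maximum size.

\begin{corollary}\label{cor:exp}
The following results hold as $n\to\infty$.
\begin{enumerate}
\item[(i)]
Let $M_n=\lfloor B3^{Rn}\rfloor$ with fixed $B>0$ and $R\in(0,1)$,
and let $I(\gamma)=(1-R)\ln3$. Then
\begin{align*}
\tau^{\del}(n,M_n)=\gamma n+\frac{3\ln n}{2|I'(\gamma)|}+O(1).
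\end{align*}
\item[(ii)]
Let $M_n=\lfloor N_n/(n2^{s_n})\rfloor$ with $s_n\to\infty$ and
$s_n=o(n)$, and let $I(\gamma_n)=s_n\ln2/n$. Then
\begin{align*}
\tau^{\del}(n,M_n)=\gamma_nn+
\frac{\frac12\ln(4\pi s_n\ln2)+\ln2+o(1)}{|I'(\gamma_n)|}.
\end{align*}
\item[(iii)]
Let $M_n=\lfloor N_n/(n2^c)\rfloor$ with fixed $c\in\mathbb R$. If
$c\leq1$, then $\tau^{\del}(n,M_n)=+\infty$ for all large $n$. If
$c>1$, then
\begin{align*}
\tau^{\del}(n,M_n)=2n+\Phi^{-1}(2^{1-c})\sqrt{2n/3}+O(1).
\end{align*}
\item[(iv)]
There is $\lambda_0\in(0,1]$ such that, for fixed
$\lambda\in(0,\lambda_0)$, $M_n=\lfloor(1-e^{-\lambda n})V_n\rfloor$,
and $I(\gamma)=\lambda$,
\begin{align*}
\tau^{\del}(n,M_n)=(4-\gamma)n-\frac{\ln n}{2|I'(\gamma)|}+O(1).
\end{align*}
\end{enumerate}
\end{corollary}

\begin{remark}
The codes attaining the upper bounds in Theorem \ref{the:time} have
polynomial-time encoders. Membership can be tested from left to right
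while storing only the position, last symbol, checksum, parity,
GC-weight, and elapsed time. There are polynomially many such states.
Dynamic programming therefore finds the best pair $(a,b)$ and
supplies the counts needed for enumerative encoding \cite{Cover1973}.
\end{remark}

\section{Proofs of the Main Results}
\label{sec:proof}

\subsection{Proof of Theorem \ref{the:perfect}}
The construction rests on the following lemma. The received sequence
in it need not be homopolymer-free.

\begin{lemma}\label{lem:lift}
Let $\bm y\in\Sigma_4^{n-1}$, and let $\bm v\in\{0,1\}^n$ be a
supersequence of $u(\bm y)$. For each $b\in\{0,1\}$, at most one
$\bm x\in\Hf_n$ satisfies
\begin{align*}
\bm y\in\D(\bm x),\qquad u(\bm x)=\bm v,\qquad\Par(\bm x)=b.
\end{align*}
If $\bm y\in\Hf_{n-1}$, then exactly one does.
\end{lemma}

\begin{proof}
There is a unique run $[i,j]$ of $\bm v$ in which a deletion produces
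$u(\bm y)$. Suppose that $\bm x\in\Hf_n$, $u(\bm x)=\bm v$, and
$\bm y\in\D(\bm x)$. The deleted position lies in $[i,j]$, so
\begin{align}
\bm x=y_1\cdots y_{i-1}\ \bm z\ y_j\cdots y_{n-1},
\label{eq:fill}
\end{align}
where $\bm z$ has length $j-i+1$ and uses only the symbols $2v_i$ and
$2v_i+1$. Having no equal neighbors, $\bm z$ is one of the two
alternating sequences on these symbols. The two resulting candidates
have the same blocks and agree outside $[i,j]$, while their $i$th
symbols have opposite parities. Their values of $\Par$ therefore
differ.

Now let $\bm y\in\Hf_{n-1}$. Then $y_i\cdots y_{j-1}$ is a possibly
empty alternating sequence on the same two symbols. It is a prefix of
one choice of $\bm z$ and a suffix of the other, so both candidates
contain $\bm y$. Both lie in $\Hf_n$, because each of the three
pieces in \eqref{eq:fill} is homopolymer-free and the GC-indicator
changes where two pieces meet.
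\end{proof}

\begin{proof}[Proof of Theorem \ref{the:perfect}(i)]
Let $\bm y\in\Sigma_4^{n-1}$. By Lemma \ref{lem:vt}(i), exactly one
binary supersequence $\bm v$ of $u(\bm y)$ of length $n$ has checksum
$a$ modulo $n+1$. By Lemma \ref{lem:lift}, at most one codeword of
$\C_{a,b}(n)$ contains $\bm y$, and exactly one does if
$\bm y\in\Hf_{n-1}$. So the code corrects a deletion and is perfect.
To decode, recover $\bm v$ with the linear-time VT decoder
\cite{Levenshtein1966}, locate $[i,j]$, and choose the candidate in
\eqref{eq:fill} with parity $b$.

The codes clearly partition $\Hf_n$. Since each is perfect,
\begin{align}
|\{\bm x\in\Hf_n:\bm y\in\D^*(\bm x)\}|=2n+2
\quad\text{for every }\bm y\in\Hf_{n-1}.
\label{eq:reg}
\end{align}
No two of these $2n+2$ sequences can lie in the same single-deletion
correcting code, so the partition is smallest possible.
\end{proof}

For the upper bound we use history polynomials, which Chee, Vu, and
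Vu \cite{CheeVuVu} introduced for binary sequences. The weight
\eqref{eq:nu} and the expansion in the proof of Lemma \ref{lem:hist}
follow their method.

For $\bm x\in\Hf_n$, let $c_k(\bm x)$ count the chains
$\bm x=\bm x^{(0)},\ldots,\bm x^{(k)}$ with
$\bm x^{(l)}\in\D^*(\bm x^{(l-1)})$ for all $l\in[k]$. Define
\begin{align}
P_{\bm x}(t)\triangleq\sum_{k=0}^n\frac{(-t)^k}{k!}c_k(\bm x),
\qquad
\nu_t(\bm x)\triangleq\int_0^tP_{\bm x}(\xi)\,d\xi.
\label{eq:nu}
\end{align}
Splitting a chain at its first step gives
$P_{\bm x}'=-\sum_{\bm y\in\D^*(\bm x)}P_{\bm y}$. Hence
\begin{align}
P_{\bm x}(t)+\sum_{\bm y\in\D^*(\bm x)}\nu_t(\bm y)=1.
\label{eq:one}
\end{align}
Summing over $\Hf_n$ and using \eqref{eq:reg}, we get
\begin{align}
\sum_{\bm x\in\Hf_n}P_{\bm x}(t)
+(2n+2)\sum_{\bm y\in\Hf_{n-1}}\nu_t(\bm y)=N_n.
\label{eq:total}
\end{align}

\begin{lemma}\label{lem:hist}
There is an absolute constant $C_0>0$ such that, for all $n\geq1$,
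$\bm x\in\Hf_n$, and $0\leq t\leq1/5$,
\begin{align*}
0<P_{\bm x}(t)\leq1,\qquad
|\ln P_{\bm x}(t)+t\,d(\bm x)|\leq C_0nt^2.
\end{align*}
\end{lemma}

\begin{proof}
Put two distinct new symbols at positions $0$ and $n+1$. For
$0\leq i<j\leq n+1$, let $p(i,j)$ be the probability that removing
the interior symbols of $x_i\cdots x_j$ in uniformly random order
never creates equal neighbors. Then $p(i,i+1)=1$ and
$\sum_{j=2}^{n+1}p(j-2,j)=d(\bm x)$.

Different deletions from a homopolymer-free sequence give different
results, so a chain determines the removed positions and their order.
Fix a set of $k$ removed positions, and let
$0=i_0<\cdots<i_r=n+1$ be the others. A uniformly random removal
order induces independent uniform orders on the gaps. Thus this set
accounts for $k!\prod_lp(i_{l-1},i_l)$ chains. It follows that
$P_{\bm x}(t)=\Pi_{n+1}$, where $\Pi_0=1$ and
\begin{align}
\Pi_j=\sum_{k=0}^{j-1}(-t)^k\,p(j-1-k,j)\,\Pi_{j-1-k},
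\qquad j\in[n+1].
\label{eq:rec}
\end{align}

We claim that $\Pi_j\geq\frac35\Pi_{j-1}>0$. This holds for $j=1$,
since $\Pi_1=1$. Assume it for all smaller indices, and put
$s=5t/3\leq1/3$. The $k$th term of \eqref{eq:rec} then has absolute
value at most $s^k\Pi_{j-1}$, and only odd $k$ can give a negative
term. Therefore
\begin{align*}
\frac{\Pi_j}{\Pi_{j-1}}\geq1-\frac s{1-s^2}\geq\frac58>\frac35,
\end{align*}
which proves the claim. So $P_{\bm x}(t)>0$. This holds at every
length, and the empty sequence has history polynomial $1$. Hence
$P_{\bm x}'\leq0$ on $[0,1/5]$ and $P_{\bm x}(t)\leq1$.

The same termwise bound gives $|\Pi_j/\Pi_{j-1}-1|\leq s/(1-s)$.
Each ratio thus lies between $3/5$ and $3/2$ and equals $1+O(t)$.
Using this in the term $k=1$ of \eqref{eq:rec}, we find
\begin{align*}
\frac{\Pi_j}{\Pi_{j-1}}=1-t\,p(j-2,j)+O(t^2),\qquad j\in[2,n+1],
\end{align*}
with an absolute implied constant. Take logarithms and sum over $j$.
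\end{proof}

Let $\C\subseteq\Hf_n$ be a single-deletion correcting code, and let
$\B\subseteq\Hf_{n-1}$ contain $\D^*(\bm x)$ for every $\bm x\in\C$.
These sets are disjoint and $\nu_t\geq0$ for $0\leq t\leq1/5$. For
such $t$, summing \eqref{eq:one} over $\C$ gives
\begin{align}
|\C|\leq\sum_{\bm x\in\C}P_{\bm x}(t)+\sum_{\bm y\in\B}\nu_t(\bm y).
\label{eq:pack}
\end{align}

\begin{proof}[Proof of Theorem \ref{the:perfect}(ii)]
The lower bound follows from part (i) by averaging. For the upper
bound, take $t=1/5$ and let $\overline P$ be the mean of
$P_{\bm x}(t)$ over $\Hf_n$. Equations \eqref{eq:pack} and
\eqref{eq:total}, with $\B=\Hf_{n-1}$, give
\begin{align*}
|\C|\leq N_n\overline P+V_n(1-\overline P)
=V_n\bigl(1+(2n+1)\overline P\bigr).
\end{align*}
Counting chains from their shortest member with \eqref{eq:reg}, we
have $\sum_{\bm x\in\Hf_n}c_k(\bm x)=2^kk!\binom{n+1}kN_{n-k}$. Also
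$N_{n-k}/N_n=3^{-k}$ for $k<n$, and $N_0/N_n=\frac34\,3^{-n}$. The
binomial theorem now yields
\begin{align*}
\overline P=\Bigl(\frac{13}{15}\Bigr)^{n+1}
-\Bigl(-\frac2{15}\Bigr)^{n+1}
-\frac{n+1}4\Bigl(-\frac2{15}\Bigr)^n
\leq\Bigl(\frac{13}{15}\Bigr)^n.
\end{align*}
The last step uses $(2/13)^n(1+15(n+1)/8)\leq1$ for $n\geq1$.
\end{proof}

\subsection{Proof of Theorem \ref{the:gc}}

\begin{proof}
Partition $\Hf_{n,w}$ according to $\sum_i i\,u(\bm x)_i\bmod m_w$
and $\Par(\bm x)$. By Lemmas \ref{lem:vt}(ii) and \ref{lem:lift}, all
$2m_w$ parts correct a deletion. By Lemma \ref{lem:lift}, a member of
$\Hf_{n-1,w-1}$ has exactly $2(n-w+1)$ supersequences in
$\Hf_{n,w}$, and a member of $\Hf_{n-1,w}$ has exactly $2(w+1)$. Both
sets are nonempty, so $2m_w$ parts are necessary.

Let $w=n/2+o(n)$. The partition gives
$A(n,w)\geq(1-o(1))|\Hf_{n,w}|/n$. For the converse, count the
sequences whose GC-indicator starts with $0$ and has
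$k=\lfloor n/3\rfloor$ runs of each symbol. Stirling's formula gives
\begin{align*}
|\Hf_{n,w}|\geq\binom{w-1}{k-1}\binom{n-w-1}{k-1}4^k=3^{n-o(n)}.
\end{align*}
Fix $\delta\in(0,2/3)$. By \eqref{eq:bin} and Hoeffding's inequality,
the sequences with $|d(\bm x)-2n/3|>\delta n$ form an exponentially
small fraction of $\Hf_n$. Their number is therefore
$o(|\Hf_{n,w}|/n)$. In particular, the mean of $d$ over $\Hf_{n,w}$
is $(2/3+o(1))n$.

Every member of $\B=\Hf_{n-1,w-1}\cup\Hf_{n-1,w}$ has $n+o(n)$
supersequences in $\Hf_{n,w}$. Double counting gives
$|\B|=(2/3+o(1))|\Hf_{n,w}|$. The sets $\D^*(\bm x)$ of the codewords
are disjoint subsets of $\B$, so
\begin{align*}
A(n,w)\leq\frac{|\B|}{(2/3-\delta)n}
+o\Bigl(\frac{|\Hf_{n,w}|}n\Bigr).
\end{align*}
Letting $\delta\to0$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{the:time}}
For $z\in(0,1)$, define
\begin{align*}
\alpha(z)\triangleq\min(z,1-z),\qquad
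\varphi_n(z)\triangleq\alpha(z)\sqrt{\frac{\ln(1/\alpha(z))}n}.
\end{align*}
The value $\varphi_n(z)$ increases with $\alpha(z)$ and lies between
$\alpha(z)\sqrt{(\ln2)/n}$ and $1/\sqrt n$. We will see that a
reference producing a fraction $z$ of $\Hf_{n-1}$ supports at most
about $(z+O(\varphi_n(z)))V_n$ codewords. The next lemma shows that
one cycle of $\A$ is worth a constant multiple of this error term.

\begin{lemma}\label{lem:step}
If $n\geq1$ and $T$ is an integer with $0<F_n(T)<1$, then
\begin{align*}
F_n(T+1)-F_n(T)\geq\frac{\varphi_n(F_n(T))}{32}.
\end{align*}
\end{lemma}

\begin{proof}
A convolution of nonnegative log-concave sequences without internal
zeros is log-concave \cite{Stanley1989}. Convolving the distribution
of $Z_n$ with a long sequence of ones, we see that $\ln F_n$ is
concave on the integers where it is finite. Write
$\alpha=\alpha(F_n(T))$ and $r=\frac1{16}\sqrt{\ln(1/\alpha)/n}$.
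Since $\alpha\geq1/N_n$, we have $r\leq1$.

Suppose first that $F_n(T)=\alpha\leq1/2$. Let
$T_1=\lceil\E[Z_n]+3\sqrt n\rceil$. By Hoeffding's inequality, each
tail of $Z_n$ at distance $s$ from the mean has probability at most
$e^{-2s^2/(9n)}$. Hence $F_n(T_1)\geq3/4$ and
$\E[Z_n]-T\leq3\sqrt{n\ln(1/\alpha)}$. It follows that
$0<T_1-T\leq8\sqrt{n\ln(1/\alpha)}$. By concavity,
\begin{align}
\ln\frac{F_n(T+1)}{F_n(T)}
\geq\frac{\ln(3/(4\alpha))}{T_1-T}
\geq\frac{\frac12\ln(1/\alpha)}{8\sqrt{n\ln(1/\alpha)}}=r.
\label{eq:slope}
\end{align}
So $F_n(T+1)-F_n(T)\geq\alpha r$.

Now suppose that $F_n(T)>1/2$. The variables $Z_n$ and $4n+1-Z_n$ are
equally distributed. Thus $\alpha=F_n(4n-T)$ and
$\alpha'\triangleq1-F_n(T+1)=F_n(4n-T-1)\leq\alpha$. Either
$\alpha'=0$, or \eqref{eq:slope} applies at $4n-T-1$. In both cases
$\alpha'\leq\alpha e^{-r}$, and so
$F_n(T+1)-F_n(T)\geq\alpha(1-e^{-r})\geq\alpha r/2$.
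\end{proof}

\begin{proof}[Proof of the upper bound and of Theorem \ref{the:time}(i)]
For $T=\tau(n,(2n+2)M)$, Lemma \ref{lem:ref} shows that $\A_T$
contains at least $(2n+2)M$ members of $\Hf_n$. At least $M$ of them
lie in one code $\C_{a,b}(n)$. This proves the upper bound.

For part (i), all constants may depend on $R$, and $n$ is
sufficiently large. By \eqref{eq:bin}, exactly
$12\binom{n-2}k2^k$ members of $\Hf_n$ have $d=k+2$. We can therefore
fix $\delta>0$ so that at most $3^{Rn/2}$ members of
$\Hf_n\cup\Hf_{n-1}$ have $d<\delta n$. Call these sequences
\emph{exceptional}, and put $t=\min\{1/5,\delta/(2C_0)\}$.

We first estimate the weights. If $\bm y\in\Hf_{n-1}$ is not
exceptional and $0\leq\xi\leq t$, then Lemma \ref{lem:hist} gives
\begin{align*}
|P_{\bm y}(\xi)-e^{-\xi d(\bm y)}|
\leq e^{-\xi d(\bm y)}\bigl(e^{C_0n\xi^2}-1\bigr)
\leq C_0n\xi^2e^{-\xi d(\bm y)/2}.
\end{align*}
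Integration yields $\nu_t(\bm y)=1/d(\bm y)+O(n^{-2})$. So the
normalized weight $g\triangleq(2n+2)\nu_t/3$ satisfies
\begin{align}
|g(\bm y)-1|=O\Bigl(\frac{|d(\bm y)-2n/3|+1}n\Bigr).
\label{eq:g}
\end{align}
For exceptional $\bm y$ we use $|g(\bm y)-1|\leq n$. In the rest of
this proof, expectations are taken over a uniform member of
$\Hf_{n-1}$. We have $\E[g]\leq1$ by \eqref{eq:total}, and
$\E[d]=2n/3$ by \eqref{eq:bin}.

Let $\S\in\Sigma_4^T$, and let $\C\subseteq\Sub_n(\S)\cap\Hf_n$ be a
single-deletion correcting code of size $M$. Put $\beta=M/V_n$ and
$z=F_n(T+3)>0$. By Lemma \ref{lem:ref}, it suffices to show that
$F_n(T+C)\geq\beta$ for a constant integer $C$. We may assume
$z<\beta$, and we write $\alpha=\alpha(z)$.

Let $\B=\Sub_{n-1}(\S)\cap\Hf_{n-1}$. Lemma \ref{lem:ref} gives
$|\B|/N_{n-1}\leq F_{n-1}(T)\leq z$. Choose a real function $h$ on
$\Hf_{n-1}$ with $0\leq h\leq1$, $h=1$ on $\B$, and $\E[h]=z$. Let
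$h_0=h$ if $z\leq1/2$, and $h_0=1-h$ otherwise, so that
$\E[h_0]=\alpha$. Then
\begin{align}
\frac1{V_n}\sum_{\bm y\in\B}\nu_t(\bm y)
\leq\E[gh]\leq z+\E\bigl[|g-1|\,h_0\bigr].
\label{eq:mass}
\end{align}
For $z>1/2$, the second inequality follows from
$\E[gh]\leq1-\E[gh_0]$. With $s_0=\sqrt{n\ln(1/\alpha)}$, Hoeffding's
inequality gives
\begin{align*}
\E\bigl[|d-2n/3|\,h_0\bigr]
\leq\alpha s_0+\int_{s_0}^\infty2e^{-2s^2/n}\,ds
\leq\alpha s_0+2\alpha^2\sqrt n\leq3\alpha s_0.
\end{align*}
By \eqref{eq:g}, the nonexceptional sequences therefore contribute
$O(\varphi_n(z))$ to the last term of \eqref{eq:mass}. The
exceptional ones contribute at most
$n3^{Rn/2}/N_{n-1}\leq2\beta3^{-Rn/2}$, because $M\geq3^{Rn}$. Lemma
\ref{lem:hist} also gives
\begin{align*}
\sum_{\bm x\in\C}P_{\bm x}(t)\leq3^{Rn/2}+Me^{-t\delta n/2}
\leq M\bigl(3^{-Rn/2}+e^{-t\delta n/2}\bigr).
\end{align*}
Substituting these estimates into \eqref{eq:pack}, we obtain
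\begin{align}
\beta(1-e^{-2\eta n})\leq z+C_1\varphi_n(z)
\label{eq:beta}
\end{align}
for every sufficiently small fixed $\eta>0$, where $C_1$ does not
depend on $\eta$. Put $C_2=2C_1+2$, and choose $\eta$ so small that
also $C_2\sqrt\eta\leq1/2$.

Since $z<\beta\leq1-e^{-\eta n}$, we have
$ze^{-2\eta n}\leq\alpha e^{-\eta n}\leq\varphi_n(z)$. Thus
\eqref{eq:beta} implies
\begin{align*}
\beta\leq z+C_2\varphi_n(z).
\end{align*}
If $z\geq1/2$, then $\alpha\geq e^{-\eta n}$, so
$\varphi_n(z)\leq\alpha\sqrt\eta$ and $\beta\leq z+\alpha/2$. If
$z<1/2$, then $\beta\leq1/2+C_2/\sqrt n\leq3/4$. In either case,
every $z'$ with $z\leq z'\leq\beta$ has $\alpha(z')\geq\alpha/2$, and
hence $\varphi_n(z')\geq\varphi_n(z)/2$. By Lemma \ref{lem:step},
each cycle after $T+3$ raises $F_n$ by at least $\varphi_n(z)/64$
until the value $\beta$ is reached. So $C=3+\lceil64C_2\rceil$
suffices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:time}(ii)]
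The time that $\A$ needs for $\bm x\in\Hf_n$ depends only on $x_1$
and on the empirical distribution $(p_1,p_2,p_3)$ of the gaps
$(x_{i+1}-x_i)\bmod4$. Fix these data. We show that few sequences
with these data fail to be $\eps$-balanced.

Start from $x_1$ and draw the $n-1$ gaps independently with law
$(p_1,p_2,p_3)$. Let $\omega=\sqrt{-1}$,
$\zeta=\sum_{k=1}^3p_k\omega^k$, and $W=\sum_{i=1}^n\omega^{x_i}$.
The real part of $\zeta$ is $-p_2$, so $|1-\zeta|\geq1$. The
variables $\Delta_i=\omega^{x_{i+1}}-\zeta\omega^{x_i}$ are
martingale differences with $|\Delta_i|\leq2$, and
\begin{align*}
\sum_{i=1}^{n-1}\Delta_i=(1-\zeta)W-\omega^{x_1}+\zeta\omega^{x_n}.
\end{align*}
The GC-weight $w$ satisfies
$n-2w=\operatorname{Re}W+\operatorname{Im}W$. If $|w-n/2|>\eps n$ and
$n$ is large, then the real or the imaginary part of $\sum_i\Delta_i$
exceeds $\eps n/2$ in absolute value. By Azuma's inequality, this has
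probability at most $4e^{-\eps^2n/32}$. The gaps have empirical
distribution exactly $(p_1,p_2,p_3)$ with probability at least
$n^{-3}$ \cite[Ch.~11]{CoverThomas}, and all such outcomes are
equally likely.

Put $\eta=\eps^2/100$. It follows that, for large $n$ and every $T$,
at least $N_nF_n(T)(1-e^{-2\eta n})$ members of
$\Sub_n(\A_T)\cap\Hf_n$ are $\eps$-balanced. By averaging over the
codes $\C_{a,b}(n)$, it is enough to have
\begin{align}
F_n(T)(1-e^{-2\eta n})\geq\beta\triangleq M/V_n.
\label{eq:bal}
\end{align}
Let $T_0=\tau(n,(2n+2)M)$ and $z=F_n(T_0)\geq\beta$. If
\eqref{eq:bal} fails at $T_0$, then
$1-z\geq e^{-\eta n}-e^{-2\eta n}\geq e^{-\eta n}/2$, so
$\alpha(z)\geq ze^{-\eta n}/2$. For large $n$, Lemma \ref{lem:step}
then gives $F_n(T_0+1)\geq z(1+2e^{-2\eta n})$. Hence \eqref{eq:bal}
holds at $T_0+1$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:exp}}

\begin{proof}
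If $c\leq1$ in part (iii), then $M_n\geq(1+1/n)V_n-1$. By Theorem
\ref{the:perfect}(ii), this exceeds $A(n)$ for large $n$.

Let $\lambda_0=\min\{1,\eta\}$, where $\eta$ is given by Theorem
\ref{the:time}(i) for the rate $1/2$. That theorem covers all
remaining cases, with the rate $R/2$ in part (i) and $1/2$ elsewhere.
By sharing $n-1$ summands we can couple $Z_n$ and $Z_n'$ so that
$|Z_n-Z_n'|\leq3$. Together with Lemma \ref{lem:ref}, this gives
\begin{align*}
\tau^{\del}(n,M_n)=Q_n(K_n)+O(1),\qquad
K_n\triangleq\lceil3^nM_n/V_n\rceil.
\end{align*}
In parts (i), (ii), and (iii), respectively,
\begin{align*}
K_n=\tfrac32B3^{Rn}n(1+o(1)),\qquad
\frac{K_n}{3^n}=2e^{-s_n\ln2}(1+o(1)),\qquad
\frac{K_n}{3^n}=2^{1-c}+O(1/n).
\end{align*}
The corresponding parts of Lemma \ref{lem:quant} give the claims. In
part (ii) the $O(1)$ term is absorbed because $I'(\gamma_n)\to0$.

For part (iv), the symmetry of $Z_n'$ about $2n$ gives
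$Q_n(K_n)=4n-Q_n(3^n-K_n+1)$. Since
$3^n-K_n+1=3^ne^{-\lambda n}(1+o(1))$, Lemma \ref{lem:quant}(i)
applies with $a=0$ and $R=1-\lambda/\ln3$.
\end{proof}

\section{Conclusion}
\label{sec:con}
Under a single deletion, homopolymer-free DNA sequences behave like
binary sequences. They split into perfect codes, and the largest of
these codes is optimal up to an exponentially small relative error.
In the range of sizes covered by Theorem \ref{the:time}(i), the
synthesis cost of correcting the deletion is that of multiplying the
code size by $2n+2$, up to a bounded number of cycles.

We have not determined $A(n)$ exactly, nor the synthesis time for
subexponential sizes or for sizes above $(1-e^{-\eta n})V_n$. When
runs of length two or more are allowed, a block can be refilled in an
unbounded number of ways, and Lemma \ref{lem:lift} fails. The leading
constant in those cases, including that of unconstrained sequences,
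is still unknown.

\end{document}
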